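# Sharp Conditions for Distributed Inference with Nonparametric Uncertain Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns distributed classification by agents who know each class only through a finite training set. Hare, Uribe, Kaplan and Jadbabaie showed that, for regular parametric models on a fixed network, the agents' beliefs converge in probability to the geometric mean of their limiting uncertain likelihood ratios. We strengthen this to almost sure convergence and remove both the parametric model and the fixed network. The classes may have arbitrary densities with a common support, and the agents use Pólya trees with nondecreasing parameters $a_l$. Over time-varying directed networks with self-weights and push-sum weights bounded below, the beliefs converge almost surely for all such densities if and only if the network has infinite flow and $a_l/\log l\to\infty$. For convergence in probability, the exact growth condition is $a_l\to\infty$. Infinite flow also suffices for parametric models, including misspecified and singular ones. Finally, $O(\log t)$ communication rounds up to time $t$ give the centralized rate for Hölder densities, and the limiting beliefs attain the optimal error exponent.

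## I. Introduction

Non-Bayesian social learning lets a network test hypotheses without pooling its data. Each agent averages the beliefs of its neighbors and corrects the result with a private observation [2], [3]. When the likelihoods are known exactly, learning is possible even if connectivity is irregular or the influence of neighbors fades [4], [5].

*Uncertain models* address the case in which the likelihoods must be inferred from finite training data, called prior evidence. They were introduced for multinomial and Gaussian observations in [6], [7], and the underlying centralized test is studied in [9]. The most general convergence result is due to Hare, Uribe, Kaplan and Jadbabaie [1, Theorem IV.1]. It gives convergence in probability for a fixed doubly stochastic matrix and for smooth, identifiable, conjugate families with compact parameter sets. For multinomial data, Uribe et al. [8] obtain almost sure convergence over uniformly strongly connected directed graphs.

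These works leave several questions open. Nonparametric data are treated in [1] by a fixed histogram, which can merge distinct classes, and the choice of grid and the resulting errors are posed as future work. Convergence rates and their dependence on the network are posed in [8].

In this work, we prove the following.

1. We characterize the networks over which the learning rule averages every convergent sequence of local ratios (Theorem IV.1). Gaps between communications may be arbitrarily long, and links may depend on the data.
2. We give necessary and sufficient conditions for almost sure convergence, and for convergence in probability, with a fully nonparametric model (Theorem IV.2). The densities need no smoothness, boundedness or moments.
3. We obtain the centralized convergence rate with logarithmically many communication rounds (Theorem IV.3), and the optimal error exponent with no loss from a grid (Theorem IV.4).

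The nonparametric model is the classical Pólya tree [10], whose uncertain likelihood ratio is the two-sample Bayes factor of Holmes et al. [11]. Standard density consistency results for this prior concern integrated distances and assume at least $\sum_l 1/a_l<\infty$ [12], [13]. Castillo [14] gives rates for Hölder densities with exponentially growing $a_l$. Social learning requires pointwise convergence of the predictive density, for which we find the exact threshold. It is analogous to Devroye's iterated-logarithm condition for nearest neighbor regression [15].

On the network side, consensus *without inputs* under infinite flow is due to Touri and Nedić [16]. Finite total movement of averaging systems appears in [17], [18]. Analyses of push-sum and dynamic consensus *with inputs* rely on uniform connectivity [19], [20]. We avoid that assumption by combining a total variation bound of optimal order with summation by parts, as in the Silverman–Toeplitz theorem.

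Section II formulates the problem, and Section III analyzes the models of a single agent. Section IV states the network results, Section V describes the implementation, and Section VI concludes. The network results are proved in the appendices.

**Notation:** Vectors and matrices are bold, and a prime denotes transposition. Agents are indexed by $i,j$, time by $s,t,\tau$, and tree levels by $l$. We write $D_{KL}$ for the Kullback–Leibler divergence, $B$ for the beta function, and a.s. for almost surely.

## II. Problem Formulation

### A. Classification with Finite Prior Evidence

There are $m$ agents and a finite set $\boldsymbol\Theta$ of classes. Agent $i$ receives i.i.d. observations $\omega^i_1,\omega^i_2,\dots$ from an unknown distribution $Q^i$. Observations of different agents may be dependent. For each class $\theta$, the agent holds finite prior evidence $\mathbf r^i_\theta$, which we regard as fixed until Theorem IV.4.

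An uncertain model assigns to each finite sample a marginal likelihood $\hat P^i$ that does not depend on the order of the sample, with $\hat P^i(\varnothing)=1$. As in [1], the *uncertain likelihood ratio* and its *update* are

$$\Lambda^i_\theta(t)=\frac{\hat P^i(\mathbf r^i_\theta,\boldsymbol\omega^i_{1:t})}{\hat P^i(\mathbf r^i_\theta)\,\hat P^i(\boldsymbol\omega^i_{1:t})},\qquad \ell^i_\theta(t)=\frac{\Lambda^i_\theta(t)}{\Lambda^i_\theta(t-1)}.\tag{1}$$

### B. Social Learning over Time-Varying Networks

At time $t\ge1$, agent $i$ gives weight $[\mathbf A_t]_{ij}$ to agent $j$. The matrices are deterministic unless stated otherwise.

**Assumption 1.** Each $\mathbf A_t$ is nonnegative, its columns sum to one, and its diagonal entries are at least a constant $\delta>0$.

Starting from $\mathbf y_0=\mathbf 1$ and $\mu^i_0(\theta)=1$, the agents compute

$$\mathbf y_t=\mathbf A_t\mathbf y_{t-1},\qquad \mu^i_t(\theta)=\Big(\ell^i_\theta(t)\prod_{j}\mu^j_{t-1}(\theta)^{[\mathbf A_t]_{ij}y^j_{t-1}}\Big)^{1/y^i_t}.\tag{2}$$

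This is the push-sum rule of [8]. For doubly stochastic matrices, $\mathbf y_t=\mathbf 1$ and (2) is exactly the rule of [1]. In all cases $\sum_iy^i_t=m$.

Set $u^i_t=\log\Lambda^i_\theta(t)$ and $x^i_t=\log\mu^i_t(\theta)$. Then (2) becomes

$$\mathbf z_t=\mathbf A_t\mathbf z_{t-1}+\mathbf u_t-\mathbf u_{t-1},\qquad x^i_t=z^i_t/y^i_t,\qquad \mathbf z_0=\mathbf u_0=\mathbf 0.\tag{3}$$

We consider two conditions on the network.

- **(W)** The weights do not vanish: $\gamma:=\inf_{i,t}y^i_t>0$.
- **(F)** The flow is infinite: for every nonempty proper set $S$ of agents, $\sum_t\sum_{i\in S,j\notin S}([\mathbf A_t]_{ij}+[\mathbf A_t]_{ji})=\infty$.

Condition (W) is automatic for doubly stochastic matrices. Both conditions hold for the networks of [1] and [8].

Write $\mathbf A_{t:s}=\mathbf A_t\cdots\mathbf A_{s+1}$, with $\mathbf A_{t:t}=\mathbf I$. We measure mixing between times $s$ and $t$ by

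$$\rho(s,t)=\max_i\sum_jy^j_s\left|\frac{[\mathbf A_{t:s}]_{ij}}{y^i_t}-\frac1m\right|\le2.\tag{4}$$

Our goal is to determine when

$$\lim_{t\to\infty}\mu^i_t(\theta)=\widetilde\mu(\theta):=\Big(\prod_{j=1}^m\widetilde\Lambda^j_\theta\Big)^{1/m}\quad\text{for all } i,\tag{5}$$

where the local limits $\widetilde\Lambda^j_\theta$ are identified next.

## III. Parametric and Nonparametric Uncertain Models

This section concerns one agent and one class. We omit both indices and write $\mathbf r=(r_1,\dots,r_n)$.

### A. Parametric Models

Let $\hat P(\cdot)=\int P(\cdot|\phi)\,\Pi(d\phi)$, where $\Pi$ is a probability measure on a metric space $\boldsymbol\Phi$ and the integrals are finite.

**Assumption 2.** The likelihood $P(\omega|\phi)$ is continuous in $\phi$. Some $\phi^*$ in the support of $\Pi$ satisfies $P(\mathbf r|\phi^*)>0$ and $P(\omega|\phi^*)>0$ for $Q$-almost every $\omega$. With $g_\phi(\omega)=\log\frac{P(\omega|\phi)}{P(\omega|\phi^*)}$, every point has a neighborhood $V$ with $\mathbb E_Q\sup_Vg_\phi^+<\infty$, and $\phi^*$ has one with $\mathbb E_Q\sup_V|g_\phi|<\infty$. In addition, one of the following holds.

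- (a) $\boldsymbol\Phi$ is compact, and $\mathbb E_Qg_\phi<0$ whenever $P(\mathbf r|\phi)\ne P(\mathbf r|\phi^*)$.
- (b) $\boldsymbol\Phi$ is an open convex Euclidean set, $g_\phi$ is concave in $\phi$, and $\mathbb E_Qg_\phi<0$ for $\phi\ne\phi^*$.

Conjugacy, differentiability and nonsingular Fisher information are not required. Case (a) includes well-specified Gaussian mixtures with compact parameter sets, even when they are not identifiable. Case (b) includes the full Gaussian family for every $Q$ with finite nonsingular covariance. The next result follows from the classical argument of Wald and Berk [21], [22].

**Proposition III.1.** *Under Assumption 2, $\Lambda(t)\to\widetilde\Lambda:=P(\mathbf r|\phi^*)/\hat P(\mathbf r)$ a.s.*

*Proof.* Put $S_t(\phi)=\sum_{s\le t}g_\phi(\omega_s)$ and $h(\phi)=P(\mathbf r|\phi)/\hat P(\mathbf r)$. Then $\int h\,d\Pi=1$ and $\Lambda(t)=\int he^{S_t}d\Pi/\int e^{S_t}d\Pi$.

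Fix $\epsilon>0$. In case (a), let $U=\{|h-h(\phi^*)|<\epsilon\}$ and $K=\boldsymbol\Phi\setminus U$. In case (b), let $U$ be a ball around $\phi^*$ with closure inside that set, and let $K=\partial U$.

By monotone convergence, each point of $K$ has a neighborhood $V$ with $\mathbb E_Q\sup_Vg_\phi<0$. Compactness and the strong law give $c>0$ such that a.s. $\sup_KS_t\le-ct$ for large $t$. In case (b), concavity and $S_t(\phi^*)=0$ extend this bound to $\boldsymbol\Phi\setminus U$.

Dominated convergence gives a neighborhood $V$ of $\phi^*$ with $\mathbb E_Q\inf_Vg_\phi>-c/2$. Thus $\int e^{S_t}d\Pi\ge\Pi(V)e^{-ct/2}$ for large $t$. The posterior integral of $1+h$ outside $U$ therefore vanishes, and $\limsup_t|\Lambda(t)-h(\phi^*)|\le\epsilon$. ∎

### B. Tree Models and Their Update

Let the observations lie in $\mathbb R^d$, and let $\lambda$ be the standard Gaussian measure. Split $\mathbb R^d$ repeatedly into halves of equal $\lambda$-measure, cycling through the coordinates. Level $l$ consists of $2^l$ cells, and distinct points are eventually separated. Write $I_l(x)$ for the level-$l$ cell containing $x$. All densities below are taken with respect to $\lambda$.

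Fix $0<a_1\le a_2\le\cdots$. For a sample $\mathbf s$ of distinct points, the Pólya tree marginal likelihood [10] is

$$\hat P(\mathbf s)=\prod_{l\ge0}\ \prod_{I\text{ at level }l}2^{n_0(I)+n_1(I)}\frac{B(a_{l+1}+n_0(I),\,a_{l+1}+n_1(I))}{B(a_{l+1},a_{l+1})},\tag{6}$$

where $n_0(I)$ and $n_1(I)$ count the sample points in the two halves of $I$. A cell with at most one point contributes $1$, so the product is finite. We call (6) a *tree model*.

For $x\notin\mathbf s$, let $N_l$ count the points of $\mathbf s$ in $I_l(x)$. Then

$$\hat p(x|\mathbf s):=\frac{\hat P(\mathbf s,x)}{\hat P(\mathbf s)}=\prod_{l\ge1}\frac{2(a_l+N_l)}{2a_l+N_{l-1}}.\tag{7}$$

This is a probability density. Indeed, the product of the first $L$ factors is a density that equals $\hat p$ on every empty level-$L$ cell. It gives each occupied cell mass at most $\big(\frac{a_1+|\mathbf s|}{2a_1+|\mathbf s|}\big)^L$, which tends to zero.

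To compute the update, let $N_l$ and $R_l$ count the points of $\boldsymbol\omega_{1:t-1}$ and of $\mathbf r$ in $I_l(\omega_t)$. Dividing two instances of (7) and shifting the index in the denominators gives

$$\ell(t)=\frac{2a_1+t-1}{2a_1+t-1+n}\prod_{l\ge1}\frac{1+R_l/(a_l+N_l)}{1+R_l/(2a_{l+1}+N_l)}.\tag{8}$$

### C. Asymptotic Properties of Tree Models

Put $q_l(x)=2^lQ(I_l(x))$. Call $x$ *regular* if $q(x):=\lim_lq_l(x)$ exists in $(0,\infty)$.

**Assumption 3.** The distribution $Q$ has a density, and the evidence points are distinct and regular.

By martingale convergence, $q$ is a version of the density of $Q$, and $Q$-almost every point is regular. Assumption 3 therefore holds a.s. if $Q$ has a density and the evidence is sampled from a distribution $Q_\theta\ll Q$. In particular, it holds when the classes have densities that are positive on the same set.

For tree models, define

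$$\widetilde\Lambda=\frac{\prod_{k=1}^nq(r_k)}{\hat P(\mathbf r)}.\tag{9}$$

The true density now replaces its best parametric approximation.

Fix a regular point $x$, abbreviate $q=q(x)$ and $q_l=q_l(x)$, and choose $H$ with $1/H\le q_l\le H$ for all $l$. For $t\ge1$, let $N_l=N_l(t)$ count the points of $\boldsymbol\omega_{1:t}$ in $I_l(x)$. Define

$$X_l=\frac{2^lN_l}{t},\qquad b_0=0,\qquad b_l=\frac{2^la_l}{t}\ \ (l\ge1),\qquad w_l=\frac{q}{b_l+q}-\frac{q}{b_{l+1}+q}.$$

Let $L(t)=\min\{l\ge1:2^la_l\ge t\}$. Then

$$\sum_{l\ge0}w_l=1,\qquad 0\le w_l\le\min\Big\{\frac{b_{l+1}}q,\frac q{b_l}\Big\},\qquad b_l\ge2^{l-L(t)}\ \text{ for } l\ge L(t).\tag{10}$$

Each fixed $w_l$ vanishes as $t\to\infty$, so

$$\sum_lw_l|q_l-q|\to0.\tag{11}$$

The next lemma bounds the error of the infinite product by an *average* of histogram errors. Errors therefore do not accumulate across levels.

**Lemma III.2.** *Almost surely,*

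$$\left|\log\frac{\hat p(x|\boldsymbol\omega_{1:t})}q\right|\le\sum_{l\ge0}w_l|X_l-q|\Big(\frac1q+\frac1{b_l+X_l}\Big).\tag{12}$$

*Proof.* The $l$th factor in (7) equals $(b_l+X_l)/(b_l+X_{l-1})$. Since $X_0=1$, $X_l=0$ for large $l$, and $b_l\to\infty$, telescoping gives

$$\frac{\hat p(x|\boldsymbol\omega_{1:t})}q=\prod_{l\ge0}Y_l,\qquad Y_l=\frac{(b_l+X_l)(b_{l+1}+q)}{(b_{l+1}+X_l)(b_l+q)}.$$

If $X_l\ge q$, then

$$0\le\log Y_l\le Y_l-1=\frac{(b_{l+1}-b_l)(X_l-q)}{(b_{l+1}+X_l)(b_l+q)}\le w_l\frac{X_l-q}q.$$

If $X_l<q$, then

$$0\le-\log Y_l\le Y_l^{-1}-1=w_l\,\frac{q-X_l}q\cdot\frac{b_l+q}{b_l+X_l}.$$

The last fraction is at most $1+q/(b_l+X_l)$. Summing over $l$ proves (12). ∎

**Lemma III.3.** *There is a constant $C$, depending only on $H$ and $a_1$, such that*

$$\mathbb E\left|\log\frac{\hat p(x|\boldsymbol\omega_{1:t})}q\right|\le C\Delta_x(t),\qquad \Delta_x(t):=\sum_lw_l|q_l-q|+\sqrt{2^{L(t)}/t}.$$

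*Moreover, $\Delta_x(t)$ is bounded in terms of $H$ and $a_1$, and it tends to zero if $a_l\to\infty$.*

*Proof.* The count $N_l$ is binomial with success probability $p=q_l2^{-l}$. Hence

$$\big(\mathbb E(X_l-q)^2\big)^{1/2}\le|q_l-q|+\sqrt{H2^l/t},\qquad \mathbb E\frac1{(N_l+1)(N_l+2)}\le\frac1{t^2p^2}.$$

For $l\ge1$ we have $(a_l+N_l)^2\ge\frac12\min(a_1,1)^2(N_l+1)(N_l+2)$. It follows that $\mathbb E(b_l+X_l)^{-2}\le2H^2/\min(a_1,1)^2$, which also holds for $l=0$.

Apply Cauchy–Schwarz to each term of (12). With $L=L(t)$, (10) gives

$$\sum_lw_l2^{l/2}\le2^{L/2}\Big(1+H\sum_{k\ge0}2^{-k/2}\Big),$$

and the first claim follows. If $L\ge2$, then $2^L/t<2/a_{L-1}$, and otherwise $2^L/t\le2$. The other claims follow from (11) and $L(t)\to\infty$. ∎

**Theorem III.4.** *Let Assumption 3 hold.*

- *(a) $\mathbb E|\log\Lambda(t)-\log\widetilde\Lambda|=O\big(1/t+\sum_k\Delta_{r_k}(t)\big)$. This tends to zero if $a_l\to\infty$.*
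- *(b) If $a_l/\log l\to\infty$, then $\Lambda(t)\to\widetilde\Lambda$ a.s.*

*Proof.* By (1),

$$\Lambda(t)=\hat P(\mathbf r)^{-1}\prod_{k=1}^n\hat p(r_k|\mathbf r_{1:k-1},\boldsymbol\omega_{1:t}).$$

Choose a level $l_0$ that separates the evidence points. By (7), deleting $\mathbf r_{1:k-1}$ changes the logarithm of the $k$th factor by at most $\sum_{l<l_0}2n/(a_1+N_l)$. This tends to zero a.s. and has mean $O(1/t)$. Part (a) now follows from Lemma III.3. For (b), it suffices to show that the right side of (12) tends to zero a.s.

Fix $0<\epsilon<1/(2H)$ and a positive integer $K$ with $H2^{-K}\le\epsilon/5$. For an integer $j\ge1$, put $T=2^j$, $L=L(T)$ and $M_j=T2^{-L}\le a_L$. If $L-1\ge j/2$, then $M_j>a_{\lceil j/2\rceil}/2$. Otherwise $M_j>2^{j/2-1}$. Hence

$$M_j/\log j\to\infty.\tag{13}$$

*Coarse levels.* Suppose that $|X_l-q_l|>\epsilon$ for some $t\in(T/2,T]$. Then

$$\max_{t\le T}|N_l(t)-tq_l2^{-l}|>\epsilon T2^{-l-1}.$$

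The variance of $N_l(T)$ is at most $HT2^{-l}$. Bernstein's maximal inequality bounds the probability of this event by $2\exp(-cT2^{-l})$, with $c=c(\epsilon,H)>0$. The sum over $l\le L+K$ is at most $2\sum_{k\ge0}\exp(-c2^{k-K}M_j)$, which is summable in $j$ by (13).

*Fine levels.* The variable $S=\sum_{l>L+K}N_l(T)$ is a sum of $T$ independent copies of an integer variable $\xi\ge0$ with $\mathbb P(\xi\ge k)\le H2^{-L-K-k}$ for $k\ge1$. Thus

$$\mathbb E(3/2)^\xi=1+\tfrac13\sum_{k\ge1}(3/2)^k\,\mathbb P(\xi\ge k)\le1+H2^{-L-K}.$$

Since $\log(3/2)>2/5$ and $M_j\le a_L$,

$$\mathbb P(S>\epsilon a_L)\le\exp\big(H2^{-K}M_j-\tfrac25\epsilon a_L\big)\le e^{-\epsilon M_j/5}.$$

This is also summable in $j$.

By Borel–Cantelli, a.s. for all large $j$ we have $S\le\epsilon a_L$, and $|X_l-q_l|\le\epsilon$ for all $l\le L+K$ and $t\in(T/2,T]$. For these $t$, we have $X_l\ge1/(2H)$ at coarse levels and $b_l\ge2^{l-L}\ge1$ at fine levels. The last factor in (12) is therefore at most $3H$.

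At fine levels, $w_lX_l\le qX_l/b_l\le HN_l/a_L$. Also, $\sum_{l>L+K}w_l=q/(b_{L+K+1}+q)\le\epsilon$. The right side of (12) is thus at most

$$3H\Big(\sum_lw_l|q_l-q|+\epsilon+2H\epsilon\Big).$$

Use (11) and let $\epsilon$ tend to zero along a sequence. ∎

## IV. Social Learning with General Uncertain Models

We now return to the network. The increments $\log\ell^i_\theta(t)$ need not be absolutely summable, and under (F) the products $\mathbf A_{t:s}$ can mix arbitrarily slowly. Bounding the increments one at a time, as in [1], [8], is then insufficient. The first theorem controls the beliefs through the ratios themselves.

**Theorem IV.1.** *Let Assumption 1 hold, and consider (3) with arbitrary inputs.*

*(a) We have $x^i_t\to\frac1m\mathbf 1'\lim_\tau\mathbf u_\tau$ for every $i$ and every convergent input if and only if (W) and (F) hold. In that case $\rho(s,t)\to0$ as $t\to\infty$, for each $s$.*

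*(b) Suppose that (W) holds. For $\mathbf c\in\mathbb R^m$, put $\varepsilon_\tau=\|\mathbf u_\tau-\mathbf c\|_\infty$. Then, for $0\le s\le t$,*

$$\Big|x^i_t-\frac{\mathbf 1'\mathbf c}m\Big|\le\frac{5m}{\delta\gamma^2}\Big(\rho(s,t)\max_{0\le\tau\le s}\varepsilon_\tau+\max_{s\le\tau\le t}\varepsilon_\tau\Big).\tag{14}$$

*For random inputs, (14) also holds with the left side and each $\varepsilon_\tau$ replaced by their expectations. For doubly stochastic matrices, the order $m/\delta$ of the constant is optimal.*

The theorem applies to each sample path, which gives the following extension of [1, Theorem IV.1] and [8, Theorem 1].

**Corollary IV.1.1.** *Let Assumption 1, (W) and (F) hold. If every agent's model satisfies Assumption 2, then (5) holds a.s. This remains true if the matrices are random, depend on the data in any way, and satisfy these conditions a.s.*

The bound in expectation also transfers convergence in probability. If $P(\mathbf r|\cdot)$ is positive and continuous on a compact parameter set, then $\log\Lambda(t)$ is bounded. The local convergence in [1, Theorem III.2] then holds in mean, so (5) holds in probability under (W) and (F).

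Our main result dispenses with the parametric family. An *instance* is a choice of distributions $Q^i$ and evidence $\mathbf r^i_\theta$ that satisfies Assumption 3 for every agent.

**Theorem IV.2.** *Let Assumption 1 and (W) hold, and let every agent use the tree model with parameters $(a_l)$.*

- *(a) The limit (5) holds a.s. in every instance if and only if (F) holds and $a_l/\log l\to\infty$.*
- *(b) The limit (5) holds in probability in every instance if and only if (F) holds and $a_l\to\infty$.*
- *(c) Consider any instance with at least one evidence point. If $\liminf_l a_l/\log l<\infty$, then the beliefs converge to a common limit in $(0,\infty)$ with probability zero. If $(a_l)$ is bounded, then (5) fails in probability.*

*Sufficiency in (a) also holds for data-dependent matrices, as in Corollary IV.1.1.*

For example, $a_l=\log^2(l+1)$ gives almost sure convergence for every density. The choice $a_l=\log(l+1)$ gives convergence in probability while almost every path fails to converge, even for Gaussian observations.

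The next result quantifies how little communication is needed. The exponential choice of $a_l$ is the usual one for smooth densities [14].

**Theorem IV.3.** *Let Assumptions 1 and 3 and (W) hold, and use tree models with $a_l=2^{2\alpha l}$, where $\alpha>0$. Put $\nu=\alpha/(1+2\alpha)$. Suppose that $|q^i_l(r)-q^i(r)|=O(2^{-\alpha l})$ at each evidence point $r$ of each agent $i$. Suppose also that $\rho(s,t)\le C((s+1)/t)^\kappa$ for all $0\le s\le t$, where $\kappa>\nu$. Then*

$$\mathbb E\big|\log\mu^i_t(\theta)-\log\widetilde\mu(\theta)\big|=O(t^{-\nu})\quad\text{for all } i.$$

If the densities are $\beta$-Hölder near the evidence points, with $\beta\le1$, we may take $\alpha=\beta/d$. The rate is then $t^{-\beta/(2\beta+d)}$. With a single evidence point $r$, the target is $\frac1m\log q(r)$, and this is the centralized minimax rate for estimating a density at a point [23].

To satisfy the mixing condition, take a matrix $\mathbf A$ as in [1], so that $\|\mathbf A^k-\mathbf{11}'/m\|=O(\sigma^k)$ for some $\sigma\in(0,1)$. Apply it $J$ times in each sufficiently long interval $(2^k,2^{k+1}]$, and use $\mathbf I$ otherwise. The condition holds with $\kappa=J\log_2(1/\sigma)$. A large enough constant $J$, and hence $O(\log t)$ rounds up to time $t$, suffices.

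Finally, we let the evidence grow after taking $t\to\infty$.

**Theorem IV.4.** *Use tree models with $a_l\to\infty$, and let $Q^i_\theta\ll Q^i\ll\lambda$. Let agent $i$ hold the first $n$ terms of an i.i.d. sequence from $Q^i_\theta$, independently across agents. Write $\widetilde\mu_n(\theta)$ for the value given by (5) and (9).*

*(a) If $Q^i_\theta=Q^i$ for all $i$, then $\widetilde\mu_n(\theta)\to\infty$ a.s., and*

$$\mathbb P\big(\widetilde\mu_n(\theta)\le\epsilon\text{ for some }n\big)\le\epsilon^m\quad\text{for every }\epsilon>0.$$

*(b) If $D_{KL}(Q^i_\theta\|\lambda)<\infty$ for all $i$, then a.s.*

$$\frac mn\log\widetilde\mu_n(\theta)\to-D_\theta,\qquad D_\theta:=\sum_{i=1}^mD_{KL}(Q^i_\theta\|Q^i)\in[0,\infty].$$

Suppose that the agents reject $\theta$ when $\widetilde\mu_n(\theta)\le e^{-n\eta/m}$. They reject the true class with probability at most $e^{-n\eta}$, and they eventually reject every class in (b) with $D_\theta>\eta$. This is optimal. By the Chernoff–Stein lemma [24], no test with that false rejection probability rejects a class with $D_\theta<\eta$ with probability tending to one, even if it knows all the distributions.

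In particular, one tree model separates all the Gaussian mixtures of [1, Section VII], including those that the Gaussian model and the coarsest grid confuse.

## V. Implementation of Tree Models

**Step 1: Fix the parameters.** Any nondecreasing positive sequence with $a_l/\log l\to\infty$ may be used, such as $a_l=l$. No maximum depth is needed.

**Step 2: Store the counts.** A factor in (8) equals $1$ when $R_l=0$. Counts are therefore needed only for cells that contain evidence, and can be created when an observation first enters the cell.

**Step 3: Update and fuse.** Follow the cells containing $\omega_t$ until $R_l=0$, evaluate (8), increment the visited counts, and apply (2).

For $n\ge1$, choose $H$ to serve all evidence points. Then $\mathbb P(R_l\ge1)\le nH2^{-l}$, so the expected number of nontrivial factors in the product (8) is at most $\log_2(nH)+2$. This bound does not grow with $t$.

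## VI. Conclusion and Future Work

The geometric mean limit of [1] holds almost surely without a parametric family and without uniform connectivity. For tree models under Assumption 1 and (W), it holds in every instance exactly when the flow is infinite and $a_l/\log l\to\infty$. The same models give the centralized rate and the optimal error exponent.

Our results do not cover evidence at points where the true density vanishes, and Theorem IV.4 concerns an iterated limit. It also remains to attain the rate of Theorem IV.3 without knowing $\alpha$.

## References

[1] J. Z. Hare, C. A. Uribe, L. Kaplan, and A. Jadbabaie, "A general framework for distributed inference with uncertain models," arXiv:2011.10669, 2020.

[2] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econ. Behav.*, vol. 76, 2012.

[3] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, vol. 62, 2017.

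[4] R. Parasnis, M. Franceschetti, and B. Touri, "Non-Bayesian social learning on random digraphs with aperiodically varying network connectivity," arXiv:2010.06695, 2020.

[5] S. Oukaci, P. Rodríguez Farrés, and J. Cerquides, "Non-Bayesian social learning with heterogeneous and time-varying aggregation rules," arXiv:2610.13611, 2026.

[6] J. Z. Hare, C. A. Uribe, L. Kaplan, and A. Jadbabaie, "Non-Bayesian social learning with uncertain models," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[7] J. Z. Hare, C. A. Uribe, L. Kaplan, and A. Jadbabaie, "Non-Bayesian social learning with Gaussian uncertain models," arXiv:1910.11251, 2019.

[8] C. A. Uribe, J. Z. Hare, L. Kaplan, and A. Jadbabaie, "Non-Bayesian social learning with uncertain models over time-varying directed graphs," arXiv:1909.04255, 2019.

[9] J. Z. Hare, Y. Liang, L. M. Kaplan, and V. V. Veeravalli, "Bayesian two-sample hypothesis testing using the uncertain likelihood ratio: Improving the generalized likelihood ratio test," *IEEE Trans. Signal Process.*, 2025.

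[10] M. Lavine, "Some aspects of Polya tree distributions for statistical modelling," *Ann. Statist.*, vol. 20, 1992.

[11] C. C. Holmes, F. Caron, J. E. Griffin, and D. A. Stephens, "Two-sample Bayesian nonparametric hypothesis testing," *Bayesian Anal.*, vol. 10, 2015.

[12] A. Barron, M. J. Schervish, and L. Wasserman, "The consistency of posterior distributions in nonparametric problems," *Ann. Statist.*, vol. 27, 1999.

[13] S. Ghosal and A. van der Vaart, *Fundamentals of Nonparametric Bayesian Inference*. Cambridge Univ. Press, 2017.

[14] I. Castillo, "Pólya tree posterior distributions on densities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 53, 2017.

[15] L. Devroye, "Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates," *Z. Wahrsch. Verw. Gebiete*, vol. 61, 1982.

[16] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Autom. Control*, vol. 59, 2014.

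[17] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[18] B. Chazelle, "The total s-energy of a multiagent system," *SIAM J. Control Optim.*, vol. 49, 2011.

[19] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[20] S. S. Kia et al., "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," arXiv:1803.04628, 2018.

[21] A. Wald, "Note on the consistency of the maximum likelihood estimate," *Ann. Math. Statist.*, vol. 20, 1949.

[22] R. H. Berk, "Limiting behavior of posterior distributions when the model is incorrect," *Ann. Math. Statist.*, vol. 37, 1966.

[23] C. J. Stone, "Optimal rates of convergence for nonparametric estimators," *Ann. Statist.*, vol. 8, 1980.

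[24] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[25] R. W. Shorrock, "On record values and record times," *J. Appl. Probab.*, vol. 9, 1972.

## Appendix A: Proof of Theorem IV.1

We begin with an inequality for the weighted Gini difference

$$G(\mathbf p,\mathbf v)=\sum_{j,k}p_jp_k|v_j-v_k|.$$

**Lemma A.1.** *If $\mathbf B$ is row-stochastic and $\mathbf p\ge0$, then*

$$G(\mathbf B'\mathbf p,\mathbf v)-G(\mathbf p,\mathbf B\mathbf v)\ge\sum_{i,j}p_i^2B_{ij}\,|v_j-(\mathbf B\mathbf v)_i|.$$

*Proof.* Expand

$$G(\mathbf B'\mathbf p,\mathbf v)=\sum_{i,h}p_ip_h\sum_{j,k}B_{ij}B_{hk}|v_j-v_k|.$$

For $i\ne h$, Jensen's inequality bounds the inner sum below by $|(\mathbf B\mathbf v)_i-(\mathbf B\mathbf v)_h|$. These terms contribute at least $G(\mathbf p,\mathbf B\mathbf v)$. For $i=h$, apply Jensen's inequality in $k$ alone. ∎

*Proof of (14).* Fix $i$ and $t$, and let $\mathbf v_s$ be the vector with entries $v^j_s=[\mathbf A_{t:s}]_{ij}/y^i_t$. Then $\mathbf v_{s-1}=\mathbf A_s'\mathbf v_s$. By Jensen's inequality, $\sum_jy^j_s|v^j_s-1/m|$ is nondecreasing in $s$, and hence so is $\rho(s,t)$.

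Apply Lemma A.1 with $\mathbf B=\mathbf A_s'$ and $\mathbf p=\mathbf y_{s-1}$, keeping only the diagonal entries of $\mathbf B$ on the right:

$$G(\mathbf y_s,\mathbf v_s)-G(\mathbf y_{s-1},\mathbf v_{s-1})\ge\delta\gamma^2\|\mathbf v_s-\mathbf v_{s-1}\|_1.$$

The triangle inequality gives $G(\mathbf y_s,\mathbf v_s)\le2m\rho(s,t)$. Therefore

$$\sum_{\tau=1}^s\|\mathbf v_\tau-\mathbf v_{\tau-1}\|_1\le\frac{2m}{\delta\gamma^2}\rho(s,t).\tag{15}$$

Solving (3) gives $x^i_t=\sum_{\tau=1}^t\mathbf v_\tau'(\mathbf u_\tau-\mathbf u_{\tau-1})$. Summation by parts yields

$$x^i_t=\mathbf v_0'\mathbf c+\mathbf v_t'(\mathbf u_t-\mathbf c)-\sum_{\tau=1}^t(\mathbf v_\tau-\mathbf v_{\tau-1})'(\mathbf u_{\tau-1}-\mathbf c).\tag{16}$$

Since $\mathbf y_0=\mathbf 1$ and $\varepsilon_0=\|\mathbf c\|_\infty$,

$$\Big|x^i_t-\frac{\mathbf 1'\mathbf c}m\Big|\le\rho(0,t)\varepsilon_0+\frac{\varepsilon_t}\gamma+\sum_{\tau=1}^t\|\mathbf v_\tau-\mathbf v_{\tau-1}\|_1\,\varepsilon_{\tau-1}.\tag{17}$$

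Split the sum at $s$, and use (15) at $s$ and at $t$. Since $\rho\le2$ and $\delta,\gamma\le1$, we obtain (14). For random inputs, take expectations in (17) first.

*Sufficiency in (a).* Fix $s$ and $j$, and put $\xi^i_t=[\mathbf A_{t:s}]_{ij}/y^i_t$ for $t\ge s$. Then $\boldsymbol\xi_t=\mathbf B_t\boldsymbol\xi_{t-1}$, where $[\mathbf B_t]_{ik}=[\mathbf A_t]_{ik}y^k_{t-1}/y^i_t$. This matrix is row-stochastic and satisfies $\mathbf B_t'\mathbf y_t=\mathbf y_{t-1}$. Summing Lemma A.1 over time gives

$$\gamma^2\sum_{t>s}\sum_{i,k}[\mathbf A_t]_{ik}\,|\xi^k_{t-1}-\xi^i_t|\le G(\mathbf y_s,\boldsymbol\xi_s)<\infty.$$

The terms with $k=i$ show that each $\xi^i_t$ converges. The other terms show that the limits at $i$ and $k$ agree whenever $\sum_t[\mathbf A_t]_{ik}=\infty$. By (F), all the limits agree. Their value is $1/m$, because $\mathbf y_t'\boldsymbol\xi_t=1$ and $\mathbf y_t'\mathbf 1=m$. Thus $\rho(s,t)\to0$. In (14), take $\mathbf c=\lim_\tau\mathbf u_\tau$, let $t\to\infty$, and then let $s\to\infty$.

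*Necessity in (a).* Suppose that (W) fails, so that $y^i_{t_k}\to0$ for some agent $i$ and increasing times $t_k$. Let the input vanish except that $u^i_{t_k}=\pm y^i_{t_k}$. By (3), $x^i_{t_k}$ equals $\pm1$ plus a quantity determined by earlier inputs. We can therefore choose the signs successively so that $|x^i_{t_k}|\ge1$. The input tends to zero, but the output does not.

Suppose next that (W) holds and (F) fails for a set $S$. Choose $s\ge1$ such that the total flow across this cut after time $s$ is less than $\gamma/m$. Take $j\notin S$, set $u^j_t=1$ for $t\ge s$, and set all other inputs to zero. For $t\ge s$, $\mathbf z_t$ is a probability vector whose mass in $S$ is at most that total flow. If $x^i_t\to1/m$ for some $i\in S$, then $\liminf_tz^i_t\ge\gamma/m$, a contradiction.

*Optimality of the constant.* Let $m\ge8$, $\delta\le1/2$, and $\mathbf A_t=\delta\mathbf I+(1-\delta)\mathbf C$, where $\mathbf C$ is the cyclic shift. Up to relabeling, $\mathbf v_{t-k}$ is the distribution modulo $m$ of a binomial variable with variance at most $k\delta$.

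For $k\le m^2/(256\delta)$, Chebyshev's inequality puts mass at least $3/4$ on at most $m/4+1\le3m/8$ points. Hence $\max_jv^j_{t-k}\ge2/m$, while $\min_jv^j_{t-k}\le1/m$. It follows that

$$\|\mathbf v_{t-k}-\mathbf v_{t-k-1}\|_1=(1-\delta)\|(\mathbf I-\mathbf C')\mathbf v_{t-k}\|_1\ge1/m.$$

Take $\mathbf c=\mathbf 0$ and $t$ large in (16). Suitable inputs with entries $\pm1$ then give $x^i_t\ge m/(256\delta)$. ∎

## Appendix B: Proof of Theorem IV.2

Sufficiency in (a) follows from Theorem III.4(b) and Theorem IV.1(a), applied to each sample path. Sufficiency in (b) follows from Theorem III.4(a) and the form of (14) in expectation. It remains to prove (c) and the necessity of (F).

Summing the coordinates in (3) gives

$$U_t:=\sum_iu^i_t=\sum_iy^i_t\log\mu^i_t(\theta).$$

If the beliefs converge to a common limit in $(0,\infty)$, on a path or in probability, then $U_t$ converges in the same sense.

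Fix an agent with an evidence point $r$, and use the notation of Section III-C at $x=r$. Let $\bar n$ be the total number of evidence points for $\theta$. Let $T_l$ be the first time this agent observes a point of $I_l(r)$. Almost surely, every $T_l$ is finite and $T_l\to\infty$.

For every agent, each factor in the product over $l$ in (8) is at least $1$. If $N_l=0$ and $R_l\ge1$, the factor is at least $1+1/(2a_l+1)$. Consequently,

$$U_t-U_{t-1}\ge\sum_{l\ge1:\,T_l=t}\frac1{2a_l+2}-\frac{\bar n}{2a_1+t-1}.\tag{18}$$

*Failure of almost sure convergence.* Let $\zeta_t=\max\{l:\omega_t\in I_l(r)\}$. These variables are i.i.d. and a.s. finite, and

$$\pi_l:=\mathbb P(\zeta_1=l\mid\zeta_1\ge l)=1-\frac{q_{l+1}}{2q_l}.$$

The successive values of their running maximum, started at $-1$, form a Markov chain. It moves from $u$ to $v>u$ with probability $\pi_v\prod_{u<l<v}(1-\pi_l)$. Hence the levels are visited independently, with probabilities $\pi_l$, a classical property of records [25].

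A block of $k$ consecutive levels starting at $M$ is therefore skipped with probability

$$2^{-k}q_{M+k}/q_M\ge H^{-2}2^{-k},$$

independently for disjoint blocks. On a skipped block, all the times $T_l$ coincide.

Suppose that $a_L\le C\log L$ for infinitely many $L$. For such a large $L$, take $k=\lfloor\frac12\log_2L\rfloor$. The interval $(L/2,L]$ contains $\lfloor L/(2k)\rfloor$ disjoint blocks. The probability that none is skipped is at most

$$\exp\big(-H^{-2}L^{-1/2}\lfloor L/(2k)\rfloor\big)\to0.$$

By the reverse Fatou lemma, a.s. some block is skipped for infinitely many of these $L$. The corresponding times tend to infinity. At each of them the sum in (18) is at least $k/(2C\log L+2)$, which is bounded away from zero. Thus $\limsup_t(U_t-U_{t-1})>0$ a.s., and $U_t$ does not converge.

*Failure in probability.* Suppose that $a_l\le a$ for all $l$. Choose $\epsilon>0$ with $\epsilon\bar n\le1/(4a+4)$, and put $t=2^l$ and $t'=\lfloor(1+\epsilon)t\rfloor$. The time $T_l$ is geometric with success probability $q_l2^{-l}$, so

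$$\mathbb P(t<T_l\le t')\to e^{-q}-e^{-(1+\epsilon)q}>0.$$

On this event, (18) gives $U_{t'}-U_t\ge1/(4a+4)$. Hence $U_t$ is not Cauchy in probability. This completes (c).

*Necessity of (F).* Suppose that the flows $F_t=\sum_{i\in S,j\notin S}([\mathbf A_t]_{ij}+[\mathbf A_t]_{ji})$ are summable, and that (5) holds in probability in every instance. Give one agent $j\notin S$ a single evidence point $r$, and give the others none. Then $u^j_t=\log\hat p(r|\boldsymbol\omega^j_{1:t})$, all other inputs vanish, and $\log\widetilde\mu(\theta)=\frac1m\log q(r)$.

Consider densities with values in $[1/2,3/2]$ for which $r$ is regular. Lemma III.3 bounds $\mathbb E|u^j_t|$ uniformly over $t$ and over these densities. By (14) with $\mathbf c=\mathbf 0$ and $s=0$, we have $\mathbb E|z^k_t|\le C$ uniformly as well. For $Z_t=\sum_{i\in S}z^i_t$, recursion (3) gives

$$Z_t-Z_{t-1}=\sum_{i\in S,k\notin S}\big([\mathbf A_t]_{ik}z^k_{t-1}-[\mathbf A_t]_{ki}z^i_{t-1}\big).$$

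Thus $Z_t$ has an a.s. limit $Z_\infty$, and $\mathbb E|Z_\infty-Z_s|\le C\sum_{t>s}F_t$. Put $\eta=\gamma\log(3/2)/(2m)$. Fix $s$ such that $\mathbb P(|Z_\infty-Z_s|\ge\eta)\le1/4$ for all the densities considered.

For $q\equiv1$, (5) forces $Z_\infty=0$, so $\mathbb P(Z_s<\eta)\ge3/4$. Now let $q$ equal $3/2$ on $I_l(r)$, $1/2$ on its sibling cell, and $1$ elsewhere. Then (5) forces $Z_\infty\ge2\eta$, so $\mathbb P(Z_s<\eta)\le1/4$.

However, $Z_s$ is the same function of $\boldsymbol\omega^j_{1:s}$ in both instances, and the two laws of this sample are within $s2^{-l}$ in total variation. For large $l$ this is a contradiction. So (F) is necessary in (b), and therefore also in (a). ∎

## Appendix C: Proof of Theorem IV.3

With $L=L(t)$, we have $2^{(1+2\alpha)L}\asymp t$. Hence $\sqrt{2^L/t}$ and $2^{-\alpha L}$ are both of order $t^{-\nu}$. For $l<L$, (10) gives $w_l=O(2^{(1+2\alpha)(l-L)})$. At each evidence point, therefore,

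$$\sum_lw_l|q_l-q|=O\Big(2^{-\alpha L}+\sum_{l<L}2^{(1+2\alpha)(l-L)}2^{-\alpha l}\Big)=O(t^{-\nu}).$$

Take $c^i=\log\widetilde\Lambda^i_\theta$. Theorem III.4(a) gives $\mathbb E\varepsilon_{\tau-1}=O(\tau^{-\nu})$ for $\tau\ge1$.

The first two terms of (17) have mean $O(t^{-\nu})$. Group the remaining terms according to $\tau\in(2^{-k-1}t,2^{-k}t]$, for $0\le k\le\log_2t$. By (15) and the mixing condition, group $k$ has mean $O\big(2^{-k\kappa}(2^{-k}t)^{-\nu}\big)$. Since $\kappa>\nu$, the sum over $k$ is $O(t^{-\nu})$. ∎

## Appendix D: Proof of Theorem IV.4

We first show that the fine levels of the tree cost little on every sample.

**Lemma D.1.** *Suppose that $a_{L+1}\ge1$. For any $n$ distinct points, the product of the factors in (6) over all cells at levels $l\ge L$ is at least $\exp(-2n/\sqrt{a_{L+1}})$.*

*Proof.* Consider one such cell, with parameter $a\ge a_{L+1}$ and counts $k\le k'$ in its halves. Adding a point to a half that is at least as full as the other multiplies the cell's factor by at least $1$. The factor is therefore at least its value for the counts $(k,k)$, which is $\prod_{j=0}^{k-1}\frac{2(a+j)}{2(a+j)+1}$.

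Since $a+j\ge\sqrt{a(j+1)}$, the negative logarithm of the factor is at most

$$\sum_{j=0}^{k-1}\frac1{2(a+j)}\le\sqrt{\frac ka}\le\frac2{\sqrt{a_{L+1}}}\big(\sqrt k+\sqrt{k'}-\sqrt{k+k'}\big).$$

The last inequality holds because the expression in parentheses is nondecreasing in $k'$ and equals $(2-\sqrt2)\sqrt k$ at $k'=k$. Sum these expressions down to a level that separates all the points. The sum telescopes and is at most $n$. ∎

For one agent, let $f$ be the density of $Q_\theta$, and put

$$W_n=\frac{\hat P(\mathbf r_{1:n})}{\prod_{k\le n}f(r_k)}.$$

Since (7) is a probability density, $W_n$ is a nonnegative supermartingale with $W_0=1$. It has a finite a.s. limit $W_\infty$. By (9),

$$\log\widetilde\Lambda=-\sum_{k\le n}\log\frac{f(r_k)}{q(r_k)}-\log W_n.\tag{19}$$

*Proof of (a).* Here $\widetilde\mu_n(\theta)^{-m}=\prod_iW^i_n$. By independence, this is a nonnegative supermartingale starting at $1$. Ville's maximal inequality gives the probability bound.

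Let $\hat{\mathbb P}$ be the law of the sequence generated by (7). Under this law, the level-one cell labels follow a Pólya urn, so their limiting frequency has the nonatomic distribution $\mathrm{Beta}(a_1,a_1)$. Under $Q_\theta^\infty$ that frequency is constant. The two laws are thus mutually singular.

Fatou's lemma gives $\int_EW_\infty\,dQ_\theta^\infty\le\hat{\mathbb P}(E)$ for every cylinder set $E$, and hence for every measurable $E$. Singularity forces $W_\infty=0$ a.s., so $\widetilde\mu_n(\theta)\to\infty$.

*Proof of (b).* By (19) and the strong law, it suffices to show that $n^{-1}\log W_n\to0$ a.s. The upper bound holds because $W_\infty$ is finite.

For the lower bound, let $f_L(x)=2^LQ_\theta(I_L(x))$, and let $\hat p_L$ be the product of the first $L$ factors in (7). The cells at levels $l<L$ contribute $\prod_{k\le n}\hat p_L(r_k|\mathbf r_{1:k-1})$ to (6). By the strong law, $\hat p_L(\cdot|\mathbf r_{1:k-1})\to f_L$ a.s. on each of the finitely many level-$L$ cells of positive probability. The logarithm of this contribution, divided by $n$, therefore tends to $\int f_L\log f_L\,d\lambda$. For all large $L$, Lemma D.1 gives

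$$\liminf_n\frac1n\log\hat P(\mathbf r_{1:n})\ge\int f_L\log f_L\,d\lambda-\frac2{\sqrt{a_{L+1}}}.$$

As $L\to\infty$, we have $f_L\to f$ almost everywhere and $f_L\log f_L\ge-1/e$. By Fatou's lemma and $a_L\to\infty$, the left side is at least $D_{KL}(Q_\theta\|\lambda)$. This finite number is also the a.s. limit of $n^{-1}\sum_{k\le n}\log f(r_k)$. Hence $\liminf_nn^{-1}\log W_n\ge0$, and summing (19) over the agents completes the proof. ∎
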